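# When the Clique of the Best-Informed Agents Is the Fastest Network for Social Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks which network learns fastest when each agent averages her own Bayesian posterior with the beliefs of her neighbors. We consider all networks in which self-reliance is at most $a$ and no neighbor receives weight above $(1-a)/k$. Signals are conditionally independent, are ranked by informativeness, and have likelihood ratios of at least $(1-a)/(ak)$. We prove that no such network learns faster than the clique of the $k+1$ best-informed agents in each of three cases: these agents are equally informed, $k=1$, or signals are weaker than an explicit threshold depending only on $a$. If all agents are equally informed, or if signals are weak, the bound is the exact supremum at every population size. With equally informed agents, the complete graph is the unique fastest strongly connected $k$-regular network. Its rate tends to zero as $k$ grows, whereas the known centrality bound does not depend on $k$. For $k\ge2$ the condition on likelihood ratios cannot be dropped, since for certain strong signals the complete bipartite graph is faster.**

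## I. Introduction

The speed at which a group abandons a false hypothesis depends on who listens to whom. A designer of a committee or a sensor network would therefore like to know which feasible network is fastest. Molavi and Jadbabaie [1] raise this question for the model of [2], in which each agent applies Bayes' rule to her private signal and averages the result with her neighbors' beliefs.

The rate of learning in this model is given by the top Lyapunov exponent of a product of random matrices, for which no general formula is known. In [1] it is bounded above by the sum of the agents' information, weighted by centrality and self-reliance. Networks are then compared through this bound. In particular, the balanced $k$-regular networks with a given self-reliance all receive the same value, whatever $k$ is.

We show that in several cases the true rate can be maximized exactly, without being computed. The feasible networks have self-reliances of at most $a$ and weights of at most $(1-a)/k$ on any one neighbor. They may be directed, unbalanced, and arbitrarily large. Signals are conditionally independent and ranked by informativeness. Our results are of three kinds.

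First, suppose likelihood ratios are at least $(1-a)/(ak)$. Then no feasible network is faster than the clique of the $k+1$ best-informed agents, provided that these agents are equally informed, or $k=1$, or signals are weak. The inequality has no error term. If all agents are equally informed, or if signals are weak, it cannot be improved at any population size.

Second, under the same condition, we measure the slack in the centrality bound. With equally informed agents, the best rate of a $k$-regular network decreases strictly to zero in $k$. With weak signals, the bound overstates the rate of the optimal clique by a factor of approximately $(k+1)/a$. This corrects the assertion in [1] that the bound is tight whenever information is small.

Third, we show that strong signals can change the answer. With equally informed agents, the complete bipartite graph is the fastest bipartite $k$-regular network for every signal. For each $k\ge2$ there are signals for which it also beats the clique.

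The closest work on this model is [3], which uses the centrality bound to compare networks and assignments of signals. For a related averaging rule, Kayaalp *et al.* [4] identify the rate with a Lyapunov exponent, bound its gap from the centrality formula, and treat rank-one and exchangeable networks. Agaskar and Lu [5] bound a similar exponent that arises in detecting a random walk. To our knowledge, no earlier work identifies a network that maximizes the exponent itself under such constraints. As in [1], we study the decay of false beliefs, which differs from the decay of error probabilities [6].

The matrix products involved are partition functions of directed polymers on graphs [7]. Nguyen [8] and Junk [9] compare such functions by stochastic orders. In particular, Junk compares different walks on a fixed lattice or regular tree. We also use concavity and majorization [10], but compare arbitrary networks of different sizes, with unequal signals. Cliques and complete bipartite graphs play similar extremal roles in counting problems on regular graphs [11].

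## II. Model

### A. Environment

There are $n$ agents and two states, the realized state $\theta$ and the false state $\theta'$. In each period $t\ge1$, agent $i$ observes a signal $\omega_{i,t}$ from a finite set, with strictly positive likelihoods $\ell_i(\cdot|\theta)$ and $\ell_i(\cdot|\theta')$. Given the state, signal profiles are i.i.d. over time. All expectations are taken under $\theta$. Let

$$L_{i,t}=\frac{\ell_i(\omega_{i,t}|\theta')}{\ell_i(\omega_{i,t}|\theta)},$$

and write $L_i$ for a generic copy. Note that $\mathbb E L_i=1$.

### B. Belief Update

A network is a stochastic matrix $A=(a_{ij})$, and $a_{ii}$ is the *self-reliance* of agent $i$. Under the rule of [2], her belief $\mu_{i,t}$ in the false state evolves as

$$\mu_{i,t+1}=a_{ii}\frac{L_{i,t+1}\,\mu_{i,t}}{1+(L_{i,t+1}-1)\mu_{i,t}}+\sum_{j\ne i}a_{ij}\mu_{j,t}. \tag{1}$$

Fix $a\in(0,1)$ and an integer $k\ge1$, and set

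$$w=\frac{1-a}{k},\qquad m=k+1,\qquad b=a-w,$$

so that $b+mw=1$. For $n\ge m$, let $\mathcal A_n(a,k)$ be the set of networks on $n$ agents with

$$0<a_{ii}\le a,\qquad a_{ij}\le w\quad(j\ne i).$$

This set contains the *$k$-regular networks*, in which every agent has self-reliance $a$ and gives weight $w$ to each of $k$ others. For $k=1$ it contains every network with common self-reliance $a$.

The *clique* $K$ is the $k$-regular network on agents $1,\dots,m$.

### C. Information

The information of agent $i$ is $\mathcal I_i=-\mathbb E\log L_i$. We write $X\preceq Y$ if $\mathbb Ef(X)\le\mathbb Ef(Y)$ for every convex $f$. By Blackwell's theorem [12], $L_j\preceq L_i$ exactly when the signal of $j$ is a garbling of the signal of $i$. Agents are *equally informed* if their likelihood ratios have the same law.

We use three standard facts.

- If $X\preceq Y$, then $X$ lies between the smallest and largest values of $Y$.
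- If $\mathbb EX=1$ and $s\in[0,1]$, then $1+s(X-1)\preceq X$.
- If two random vectors have independent coordinates and $X_p\preceq Y_p$ for all $p$, then $\mathbb Ef(X)\ge\mathbb Ef(Y)$ for concave $f$. This follows by replacing one coordinate at a time.

## III. Assumptions

*Assumption 1:* Given the state, signals are independent across agents. Moreover, $L_1\succeq L_2\succeq\dots\succeq L_n$ and $\mathcal I_1>0$.

Thus $K$ consists of the $k+1$ best-informed agents. The ranking exists, for example, when all signals are binary and symmetric. Let $\underline L$ and $\overline L$ be the smallest and largest values of $L_1$. Every likelihood ratio then lies in $[\underline L,\overline L]$.

*Assumption 2:* $a\underline L\ge w$.

Near the truth, a member of the clique multiplies her own false belief by $aL_i$ and that of each neighbor by $w$. The assumption says that the first coefficient is never smaller than the second. For given signals it holds once $k$ is large, and for $a>w$ it holds once likelihood ratios are close to one. When $a=1/2$, it allows symmetric binary signals of accuracy up to $k/(k+1)$. It implies $b\ge0$.

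## IV. Learning

For a nonnegative vector or matrix, let $|\cdot|$ denote the sum of its entries. Let $\mathbf 1$ be the all-ones row or column vector. Define

$$M_t=A+\operatorname{diag}\big(a_{ii}(L_{i,t}-1)\big),\qquad r(A)=-\lim_{T\to\infty}\frac1T\,\mathbb E\log|M_1\cdots M_T|.$$

By subadditivity the limit exists and equals the infimum over $T$. Hence $r$ is lower semicontinuous in $A$. By the Furstenberg–Kesten theorem [13], $t^{-1}\log|M_t\cdots M_1|\to-r(A)$ almost surely.

The next result justifies calling $r(A)$ the rate of learning. It is the analogue of [4, Theorem 3] for the rule (1).

*Proposition 1:* Suppose that $A$ is strongly connected, all self-reliances are positive, $\mathcal I_1>0$, and each state has positive prior probability for some agent. Then $t^{-1}\log\sum_i\mu_{i,t}\to-r(A)$ almost surely.

*Proof:* Under these conditions $\mu_{i,t}\to0$ almost surely for all $i$ [2]. By (1), the column vector $\mu_{t+1}$ is therefore obtained from $\mu_t$ by a matrix whose entries are within a factor $1+o(1)$ of those of $M_{t+1}$. All entries of $\mu_n$ are positive. Hence $|\mu_t|=e^{o(t)}|M_t\cdots M_{n+1}|$. ∎

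Let $\pi$ be the stationary distribution of $A$. The centrality bound of [1, Proposition 3] states that, under the same conditions,

$$r(A)\le\bar r(A):=\sum_i\pi_ia_{ii}\mathcal I_i. \tag{2}$$

We also need an expression for $r(A)$ as a time average. Let $u_t$ be the row vector $\mathbf 1M_1\cdots M_t$, normalized to have sum one. Telescoping gives

$$r(A)=-\lim_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\log\Big(1+\sum_i a_{ii}u_{t,i}(L_{i,t+1}-1)\Big). \tag{3}$$

## V. A Sharp Bound on the Rate of Learning

The following is our main result.

*Proposition 2:* Suppose that Assumptions 1 and 2 hold, together with one of the following conditions:

- (a) agents $1,\dots,k+1$ are equally informed;
- (b) $k=1$;
- (c) $|L_1-1|\le\varepsilon(1-a)$ always, for some $\varepsilon\le1/50$.

Then $r(A)\le r(K)$ for every $n\ge k+1$ and every $A\in\mathcal A_n(a,k)$.

The proof follows a row vector supported on $m$ agents through one step of the network. We show that the result is a mixture of rearranged copies of what a step of the clique would produce. Concavity then allows the comparison to be iterated.

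For $\lambda\in[\underline L,\overline L]^m$, let $B(\lambda)$ be the symmetric $m\times m$ matrix with diagonal entries $a\lambda_p$ and all other entries $w$. For a nonnegative row vector $y$,

$$(yB(\lambda))_p=(a\lambda_p-w)y_p+w|y|, \tag{4}$$

where $a\lambda_p-w\ge0$ by Assumption 2. The random matrices of the clique are $B_t=B(L_{1,t},\dots,L_{m,t})$. For nonzero nonnegative row vectors, put

$$U_T(x)=\mathbb E\log|xM_1\cdots M_T|,\qquad V_T(y)=\mathbb E\log|yB_1\cdots B_T|.$$

Both functions are concave. They satisfy $U_{T+1}(x)=\mathbb EU_T(xM_1)$ and $V_{T+1}(y)=\mathbb EV_T(yB_1)$.

We work in a convex cone $C$ of positive vectors in $\mathbb R^m$ that contains $\mathbf 1$ and is preserved by permutations and by every $B(\lambda)$. In cases (a) and (b), $C$ is defined by $y_p\ge w|y|/\overline L$ for all $p$. Its invariance follows from (4) and $|yB(\lambda)|\le\overline L|y|$. In case (c), $C$ is defined by

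$$\frac1{1+2\varepsilon}\le\frac{my_p}{|y|}\le\frac1{1-2\varepsilon}\qquad\text{for all }p. \tag{5}$$

To check invariance, let $\eta=\varepsilon(1-b)$, so that $a|\lambda_p-1|\le\eta$. For $y\in C$ and $y'=yB(\lambda)$, equation (4) gives

$$\frac{(b-\eta)/(1+2\varepsilon)+1-b}{1+\eta}\le\frac{my'_p}{|y'|}\le\frac{(b+\eta)/(1-2\varepsilon)+1-b}{1-\eta}.$$

The outer expressions equal those in (5).

A *placement* is an injection $\sigma:\{1,\dots,m\}\to\{1,\dots,n\}$ with $\sigma(p)\ge p$ for all $p$. The vector $y^\sigma\in\mathbb R^n$ has entry $y_p$ at position $\sigma(p)$ and zeros elsewhere.

A *demotion* of $y$ exchanges $y_p$ and $y_q$, where $p<q$ and $y_p\ge y_q$. It moves the larger entry to the less informed agent. Let $\mathcal D(y)$ be the set of vectors obtained from $y$ by zero or more demotions.

The first lemma is an ordered variant of Rado's description of majorization by convex hulls of permutations [10].

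*Lemma 1:* Let $z\in\mathbb R^m$ be nonnegative, $c\ge0$, and $\sigma$ a placement. Suppose that $x\in\mathbb R^n$ satisfies

$$0\le x\le z^\sigma+c\mathbf 1,\qquad |x|=|z|+mc.$$

Then $x$ is a convex combination of vectors $v^\tau$, where $v\in\mathcal D(z+c\mathbf 1)$ and $\tau$ is a placement.

*Proof:* By separation, it suffices to find for each $g\in\mathbb R^n$ one such vector with $g\cdot v^\tau\ge g\cdot x$. All the vectors involved have the same sum, so we may shift $g$ until its $m$th largest entry is zero. Let $S$ be a set of $m$ positions carrying the largest entries of $g$. Let $h$ equal $g$ on $S$ and zero elsewhere. Then $h\ge0$ and $h\ge g$, so

$$g\cdot x\le h\cdot x\le h\cdot z^\sigma+c\sum_{j\in S}g_j. \tag{6}$$

We now apply demotions to $z$ and change the placement, never decreasing $h\cdot z^\sigma$, until the range of $\sigma$ is $S$. If the range is not yet $S$, choose $j\in S$ outside the range and $q$ with $\sigma(q)\notin S$.

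If $q\le j$, redefine $\sigma(q)=j$. This is still a placement, and $h\cdot z^\sigma$ increases by $z_qh_j\ge0$.

If $q>j$, the $q-1$ values $\sigma(1),\dots,\sigma(q-1)$ cannot all lie in $\{1,\dots,q-1\}\setminus\{j\}$. So some $p<q$ has $i:=\sigma(p)\ge q$. Exchange $\sigma(p)$ and $\sigma(q)$, which gives a placement with the same range.

- If $z_p\ge z_q$, also exchange $z_p$ and $z_q$. This is a demotion, and $z^\sigma$ is unchanged.
- If $z_p<z_q$, leave $z$ unchanged. Then $h\cdot z^\sigma$ increases by $(z_q-z_p)h_i\ge0$.

Now $\sigma(p)\notin S$, and we repeat with $p$ in place of $q$. The index decreases each time, so eventually it is at most $j$ and $j$ enters the range.

After finitely many rounds the range is $S$. For the final $z$ and $\sigma$, the right side of (6) equals $g\cdot(z+c\mathbf 1)^\sigma$. Adding $c\mathbf 1$ commutes with demotions, which proves the lemma. ∎

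The second lemma says that a demotion cannot make a vector shrink faster in the clique, in the sense of $V_T$. In case (a) it holds with equality, by symmetry. Cases (b) and (c) are proved in the Appendix.

*Lemma 2:* Under the hypotheses of Proposition 2, $V_T(v)\ge V_T(y)$ for all $T\ge0$, $y\in C$, and $v\in\mathcal D(y)$.

*Proof of Proposition 2:* We show by induction on $T$ that

$$U_T(y^\sigma)\ge V_T(y)\qquad\text{for all }y\in C\text{ and all placements }\sigma. \tag{7}$$

For $T=0$, both sides equal $\log|y|$. Assume (7) for $T$, and fix $y$ and $\sigma$. For each $p$, with $i=\sigma(p)$, define

$$\lambda_p=1+\frac{a_{ii}}{a}(L_{i,1}-1).$$

These variables are independent, and $\lambda_p\preceq L_{\sigma(p)}\preceq L_p$. In particular, $\lambda\in[\underline L,\overline L]^m$. Set

$$x=y^\sigma M_1,\qquad z_p=(a\lambda_p-w)y_p\ge0,\qquad c=w|y|.$$

By (4), $z+c\mathbf 1=yB(\lambda)$.

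We check the hypotheses of Lemma 1. If $i$ is outside the range of $\sigma$, then $x_i\le w|y|=c$. If $i=\sigma(p)$, then $a\lambda_p=a_{ii}L_{i,1}+a-a_{ii}\ge a_{ii}L_{i,1}$, and so

$$x_i\le a_{ii}L_{i,1}y_p+w(|y|-y_p)\le z_p+c.$$

Finally, row $\sigma(p)$ of $M_1$ and row $p$ of $B(\lambda)$ both sum to $1+a(\lambda_p-1)$. Hence $|x|=|yB(\lambda)|=|z|+mc$.

For each realization of the signals, $x$ is therefore a convex combination of vectors $v^\tau$ with $v\in\mathcal D(yB(\lambda))\subseteq C$. Concavity, the induction hypothesis, and Lemma 2 give, in turn,

$$U_T(x)\ge\min_{v,\tau}U_T(v^\tau)\ge\min_vV_T(v)\ge V_T(yB(\lambda)). \tag{8}$$

The last expression is concave in $\lambda$. Taking expectations and using $\lambda_p\preceq L_p$, we obtain

$$U_{T+1}(y^\sigma)\ge\mathbb EV_T(yB(\lambda))\ge\mathbb EV_T(yB_1)=V_{T+1}(y).$$

This proves (7). Since $U_T$ is increasing, $U_T(\mathbf 1)\ge V_T(\mathbf 1)$. Dividing by $-T$ and letting $T\to\infty$ completes the proof. ∎

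Although the clique has only $k+1$ members, its rate can be approached in larger populations.

*Proposition 3:* Suppose that the hypotheses of Proposition 2 hold and that

$$r(K)\le\mathcal I_n+\log(1/a). \tag{9}$$

Then the supremum of $r(A)$ over strongly connected $A\in\mathcal A_n(a,k)$ equals $r(K)$. Condition (9) holds automatically in case (c), and also when all agents are equally informed. In the latter case, if $k+1$ divides $n$, symmetric networks have the same supremum.

*Proof:* We may assume $n>m$. Let $A_0$ be the network in which agents $1,\dots,m$ form $K$, while every other agent has self-reliance $a$ and gives weight $w$ to each of $1,\dots,k$. For this network let $d_t=M_t\cdots M_1\mathbf 1$.

Almost surely, the first $m$ entries of $d_t$ are at most $e^{-r(K)t+o(t)}$. For $i>m$,

$$d_{t,i}=\Pi_t+w\sum_{s<t}\frac{\Pi_t}{\Pi_{s+1}}\sum_{j\le k}d_{s,j},\qquad \Pi_t=\prod_{s=1}^taL_{i,s}=e^{-(\mathcal I_i+\log(1/a))t+o(t)}.$$

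Since $\mathcal I_i\ge\mathcal I_n$, condition (9) gives $d_{t,i}\le e^{-r(K)t+o(t)}$. Thus $r(A_0)\ge r(K)$.

Let $A_1$ have diagonal entries $a$ and all other entries $(1-a)/(n-1)$. For $s\in(0,1]$, the network $(1-s)A_0+sA_1$ is strongly connected and lies in $\mathcal A_n(a,k)$. Its rate tends to $r(K)$ as $s\to0$, by lower semicontinuity and Proposition 2. For the statement on symmetric networks, take $A_0$ to be a disjoint union of cliques instead.

It remains to check (9). In case (c), every row of $B_t$ sums to at least $1-\varepsilon(1-a)\ge a$, so $r(K)\le\log(1/a)$. With equally informed agents, (9) follows from $|B_1\cdots B_T|\ge\prod_{t\le T}aL_{1,t}$. ∎

## VI. Fastest Topologies

### A. Regular Networks

Suppose that all agents are equally informed, with information $\mathcal I$. The bound (2) then equals $a\mathcal I$ on every strongly connected $k$-regular network. The true rates depend on both the degree and the graph.

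*Proposition 4:* Suppose that Assumptions 1 and 2 hold and all agents are equally informed.

(i) If $n>k+1$ and $A\in\mathcal A_n(a,k)$ is strongly connected, then $r(A)<r(K)$. In particular, $K$ is the unique fastest strongly connected $k$-regular network.

(ii) For fixed $a$ and a fixed signal, $r(K)$ is strictly decreasing in $k\ge(1-a)/(a\underline L)$ and tends to zero.

*Proof:* (i) We show that the first inequality in (8) has a uniform margin. Below, $c_1,c_2,c_3$ are positive constants that do not depend on $T$, $y$, or $\sigma$.

Let $T\ge1$ and $Z=M_2\cdots M_T\mathbf 1$. Every product of $n$ of the matrices $M_t$ has entries bounded above and away from zero, and shorter products have row sums with this property. So the entries of $Z$ are within a constant factor of each other. For a row vector $d$, the variance of $dM_1Z$ given $Z$ is $\operatorname{Var}(L_1)\sum_id_i^2a_{ii}^2Z_i^2$. The second derivative of $U_T$ in direction $d$ therefore satisfies

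$$-\partial_d^2U_T(x)=\mathbb E\frac{(dM_1Z)^2}{(xM_1Z)^2}\ge c_1\frac{\|d\|_2^2}{|x|^2}.$$

Now let $y\in C$, normalized so that $|y|=1$, and let $x=y^\sigma M_1$. By strong connectivity, some agent in the range of $\sigma$ listens to an agent outside it. As self-reliances are positive, $x$ has at least $m+1$ entries exceeding $c_2$. Each $v^\tau$ has only $m$ nonzero entries, so $\|x-v^\tau\|_2\ge c_2$.

Since $|x|=|v^\tau|\le\overline L$, strong concavity improves (8) by an additive constant $c_3$. The induction then gives $U_T(y^\sigma)\ge V_T(y)+c_3(T-1)$. Hence $r(A)\le r(K)-c_3$.

(ii) The clique on $k+2$ agents belongs to $\mathcal A_{k+2}(a,k)$, so strict monotonicity follows from (i).

For the limit we use the classical stationary solution of a random affine recursion [14],

$$Y=(1-a)\sum_{t\ge0}a^tL_{1,1}\cdots L_{1,t}.$$

It satisfies $Y\ge1-a$ and $\mathbb EY=1$. It also has the same law as $1-a+aL_1Y$, with $L_1$ and $Y$ independent. Let $Y_1,\dots,Y_m$ be independent copies, independent of the signals, and put $\Phi(y)=\mathbb E\log\sum_py_pY_p$.

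Let $|y|=1$ and $Q=a\sum_py_pL_{p,1}Y_p$. Let $\bar Y_p$ be the average of the $k$ variables $Y_q$ with $q\ne p$, and let $\hat Y=\sum_py_p\bar Y_p$. Then

$$\Phi(y)-\mathbb E\Phi(yB_1)=\mathbb E\log\frac{Q+1-a}{Q+(1-a)\hat Y}\le\mathbb E\log^+\frac1{\hat Y}\le\mathbb E\log^+\frac1{\bar Y_1}=:\Delta_k.$$

The last inequality uses the convexity of $s\mapsto\log^+(1/s)$. The left side is unchanged when $y$ is rescaled, and $\Phi(y)\le\log|y|$ by Jensen's inequality. Iterating gives $V_T(y)\ge\Phi(y)-T\Delta_k$, so $r(K)\le\Delta_k$.

The law of large numbers and bounded convergence give $\Delta_k\to0$. Finally, $r(K)\ge0$ by (3) and Jensen's inequality. ∎

Without Assumption 2 another graph can win. Let $K_{k,k}$ be the $k$-regular network on the complete bipartite graph.

*Proposition 5:* Suppose that Assumption 1 holds and all agents are equally informed. Assumption 2 is not imposed.

(i) Every bipartite $k$-regular network $A$ satisfies $r(A)\le r(K_{k,k})$.

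(ii) For every $k\ge2$ and $a\in(0,1)$, there is a binary signal for which $r(K_{k,k})>r(K)$.

*Proof:* (i) Define $V_T$ using $K_{k,k}$. It is invariant under permutations within each side. We prove (7) for all positive $y\in\mathbb R^{2k}$ and all injections $\sigma$ that map the two sides of $K_{k,k}$ into the corresponding sides of $A$.

Consider the restriction of $y^\sigma M_1$ to one side, numbered so that $\sigma$ is a placement there. It satisfies the hypotheses of Lemma 1 with $k$ in place of $m$, with $z_p=aL_{\sigma(p),1}y_p$, and with $c$ equal to $w$ times the sum of $y$ over the other side.

Combining the two decompositions writes $y^\sigma M_1$ as a convex combination of vectors $v^\tau$. Up to permutations within sides, each $v$ is the image of $y$ under a step of $K_{k,k}$ with likelihood ratios $L_{\sigma(p),1}$. Concavity and the induction hypothesis now give the induction step, as in (8).

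(ii) Let $L_i=\delta^3$ with probability $1-\delta$. With probability $\delta$, let $L_i=X:=(1-(1-\delta)\delta^3)/\delta$, and call this outcome an *alarm*. Since $L_i>0$ and $\mathbb EL_i=1$, this defines a valid binary signal. We let $\delta\to0$, with constants depending only on $a$ and $k$.

Put $\beta=a/(1-a)$. By (3), on either network $-r-\log(1-a)$ is the long-run average of

$$e_t=\mathbb E\log\Big(1+\beta\sum_iu_{t,i}L_{i,t+1}\Big).$$

Consider $K$ first. Since $k\ge2$, any two agents, equal or not, are joined by a two-step walk that uses no self-loop. After two periods without alarms, every entry of $u_t$ is therefore at least $w^2$. Hence, for $t\ge2$,

$$e_t\ge(1-\delta)^{2m}\big(1-(1-\delta)^m\big)\log(\beta w^2X)=(k+1-o(1))\,\delta\log(1/\delta). \tag{10}$$

On $K_{k,k}$, call the side with the larger sum of $u_t$ *heavy*, breaking ties in a fixed way. Let $\kappa_t\le1$ be the ratio of the smaller sum to the larger. Subadditivity of $s\mapsto\log(1+s)$ gives

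$$e_t\le\beta\delta^3+k\delta\log(1+\beta X)+k\delta\,\mathbb E\log(1+\beta X\kappa_t). \tag{11}$$

Two observations control $\kappa_t$.

- If the heavy side has no alarm in the next period, then $\kappa_{t+1}\le\kappa_t+\beta\delta^3$. Indeed, scale its sum to one. Its new sum is $a\delta^3+(1-a)\kappa_t$, while the other side receives at least $1-a$.
- After a period without alarms, entries of $u_t$ on the same side differ by $O(\delta^3)$. Those on the heavy side are thus bounded away from zero. If the next period has exactly one alarm, on the heavy side, then $\kappa_{t+1}=O(1/X)=O(\delta)$.

Let $N=\lceil\delta^{-3/2}\rceil$ and $t>N$. The probability that none of the last $N$ periods had an alarm on the then-heavy side is $(1-\delta)^{kN}=o(1)$. The probability of two alarms in the same or adjacent periods among the last $N+1$ is $O(N\delta^2)=o(1)$. Outside these events, the two observations give $\kappa_t=O(\delta+N\delta^3)=O(\delta)$.

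The expectation in (11) is therefore $o(\log(1/\delta))$, uniformly in $t>N$. So $e_t\le(k+o(1))\delta\log(1/\delta)$. Comparing with (10),

$$r(K_{k,k})-r(K)\ge(1-o(1))\,\delta\log(1/\delta),$$

which is positive for small $\delta$. ∎

### B. Efficiency

The efficiency of a network is defined in [1] by dividing its rate by $\sum_i\mathcal I_i$, the rate of a central observer. The denominator does not depend on the network, so Propositions 2 and 3 also determine the maximum efficiency in the cases they cover. For weak signals the optimum has a simple form.

*Proposition 6:* Under Assumptions 1 and 2 and condition (c), for every $n\ge k+1$,

$$\sup_Ar(A)=r(K)=(1+O(\varepsilon))\,\frac{a^2}{(k+1)^2}\sum_{i=1}^{k+1}\mathcal I_i.$$

The supremum is over strongly connected $A\in\mathcal A_n(a,k)$, and the implied constant is absolute.

*Proof:* The first equality is Proposition 3. For $|s|\le\varepsilon$ we have $s-\log(1+s)=(1+O(\varepsilon))s^2/2$. Hence $\mathcal I_i=(1+O(\varepsilon))\operatorname{Var}(L_i)/2$.

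Now apply (3) to $K$. Given $u_t$, the sum inside the logarithm has mean zero, absolute value at most $\varepsilon$, and variance $a^2\sum_iu_{t,i}^2\operatorname{Var}(L_i)$. By (5), $u_{t,i}=(1+O(\varepsilon))/m$. The same expansion gives the result. ∎

Since $\bar r(K)=\frac a{k+1}\sum_{i\le k+1}\mathcal I_i$, the ratio $r(K)/\bar r(K)$ tends to $a/(k+1)$ as $\varepsilon\to0$. Small information thus does not make (2) tight. The argument for tightness in [1, Appendix] matches the first derivatives of two bounds at uninformative signals. Both derivatives vanish there, so their equality does not determine the ratio of the bounds.

For $n$ equally informed agents satisfying the hypotheses of Proposition 6, the maximum efficiency is $(1+O(\varepsilon))a^2/((k+1)n)$, whereas (2) suggests $a/n$. When $k+1$ divides $n$, weakly linked cliques approach this maximum. These networks have $\pi_i=1/n$, so they are wise in the sense of Golub and Jackson [15]. In this setting, opinion leaders add nothing to the best achievable rate.

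## VII. Conclusion

We maximized the rate of learning over networks with bounded self-reliance and bounded trust in any one neighbor. Under Assumptions 1 and 2, the clique of the best-informed agents cannot be beaten in the three cases of Proposition 2. Its rate is the exact supremum at every population size when all agents are equally informed or signals are weak.

We have not settled whether Assumptions 1 and 2 suffice on their own. Conditions (a)–(c) are needed only for Lemma 2. We also do not know the fastest $k$-regular network when Assumption 2 fails, although Proposition 5 shows that it need not be the clique.

## Appendix

We prove Lemma 2 in cases (b) and (c). It suffices to treat one demotion. Fix $p<q$ and $y\in C$ with $|y|=1$ and $y_p\ge y_q$. Let $\tilde y$ be $y$ with these two entries exchanged, and let $Z=B_1\cdots B_T\mathbf 1$.

**Interpolation.** For $s\in[0,1]$, draw each $L_{p,t}$ independently from the law of $L_p$ with probability $s$, and from the law of $L_q$ otherwise. Leave the other agents unchanged. Define

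$$F(s)=\mathbb E_s[\log(yZ)-\log(\tilde yZ)].$$

By symmetry $F(0)=0$, and we must show that $F(1)\le0$. Differentiating the product measure gives

$$F'(s)=\mathbb E\phi(L_p)-\mathbb E\phi(L_q),\qquad \phi(\gamma)=\sum_{t=1}^T\mathbb E_s\Big[\big(\log(yZ)-\log(\tilde yZ)\big)\big|_{L_{p,t}=\gamma}\Big].$$

Since $L_q\preceq L_p$, it is enough to show that $\phi$ is concave on $[\underline L,\overline L]$.

In this appendix, let $u_t$ be $yB_1\cdots B_t$ normalized to have sum one, and let $z_t=B_{t+1}\cdots B_T\mathbf 1$. The quantity $yZ$ is affine in $L_{p,t+1}$. The second derivative of its logarithm in that variable is therefore $-\psi_t(y)^2$, where

$$\psi_t(y)=\frac{a\,u_{t,p}\,z_{t+1,p}}{u_t\cdot z_t}.$$

It thus suffices to prove

$$\sum_{t=0}^{T-1}\big(\psi_t(y)^2-\psi_t(\tilde y)^2\big)\ge0 \tag{12}$$

for arbitrary likelihood ratios in $[\underline L,\overline L]$. Because $\gamma$ is inserted at a different time in each summand, we allow a different array of likelihood ratios for each $t$.

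**Case (b).** Here $p=1$ and $q=2$, and $\psi_t$ is increasing in $u_{t,1}/u_{t,2}$. Each $B(\lambda)$ has determinant $a^2\lambda_1\lambda_2-w^2\ge0$. Hence $u_{t,1}/u_{t,2}$ is nondecreasing in $y_1/y_2$, and every summand in (12) is nonnegative.

**Case (c).** Move the initial vector from $\tilde y$ to $y$ along the segment joining them, which lies in $C$. The direction is $d_0=e_p-e_q$, where $e_p$ and $e_q$ are coordinate vectors. Write $\partial$ for the derivative in this direction, and set $d_t=\partial u_t$. The entries of $d_t$ sum to zero. We show that $\sum_t\partial\psi_t^2\ge0$.

The matrices $B_t$ are symmetric, so both $u_t$ and $z_t$ lie in $C$. By (5), the entries of each are within a factor $\rho=13/12$ of one another.

Put $\zeta_j=a(L_{j,t+1}-1)$ and $G=|u_tB_{t+1}|=1+\zeta\cdot u_t$. Then $|\zeta_j|\le\eta$ and $|G-1|\le\eta$, where $\eta\le(1-b)/50$. By (4), $Gu_{t+1,j}=(b+\zeta_j)u_{t,j}+w$. Differentiating,

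$$G\,(d_{t+1,j}-bd_{t,j})=\zeta_jd_{t,j}+b(1-G)d_{t,j}-(\zeta\cdot d_t)\,u_{t+1,j}.$$

Let $\bar b=b+\frac3{49}(1-b)$. It follows that

$$\|d_{t+1}-bd_t\|_1\le\frac{3\eta}{1-\eta}\|d_t\|_1\le(\bar b-b)\|d_t\|_1.$$

By induction,

$$\|d_t\|_1\le2\bar b^{\,t},\qquad\|d_t-b^td_0\|_1\le2(\bar b^{\,t}-b^t).$$

In a vector with sum zero, the positive and negative parts each carry half of the $\ell^1$ norm. Therefore

$$d_{t,p}\ge2b^t-\bar b^{\,t},\qquad\frac{|d_t\cdot z_t|}{u_t\cdot z_t}\le(\rho-1)\bar b^{\,t}.$$

With $P_t=\psi_t^2/u_{t,p}$, we obtain

$$\tfrac12\,\partial\psi_t^2=P_t\Big(d_{t,p}-u_{t,p}\frac{d_t\cdot z_t}{u_t\cdot z_t}\Big)\ge P_t\big(2b^t-\rho\,\bar b^{\,t}\big). \tag{13}$$

Since $u_t\cdot z_t=G\,u_{t+1}\cdot z_{t+1}$,

$$P_t=a^2\cdot u_{t,p}\cdot\Big(\frac{z_{t+1,p}}{u_{t+1}\cdot z_{t+1}}\Big)^2\cdot G^{-2}.$$

The three variable factors lie in fixed intervals whose endpoints have ratios at most $\rho$, $\rho^4$, and $(51/49)^2<\rho$, respectively. Hence $P\le P_t\le\rho^6P$ for some $P>0$ that depends neither on $t$ nor on the array of likelihood ratios. Also,

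$$\sum_{t<T}\bar b^{\,t}\le\frac{1-b^T}{1-\bar b}=\frac{49}{46}\sum_{t<T}b^t.$$

Summing (13) gives

$$\tfrac12\sum_{t<T}\partial\psi_t^2\ge P\Big(2-\frac{49}{46}\rho^7\Big)\sum_{t<T}b^t\ge0,$$

because $\frac{49}{46}(13/12)^7<1.87$. Integrating along the segment proves (12). ∎
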